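# Optimal Approximation of Smallest Proofs for Ontology-Mediated Queries in $\mathcal{ELH}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer to an ontology-mediated query can be explained by a proof over the universal model, and such a proof should be small. For every fixed $\mathcal{ELH}$ ontology and conjunctive query, we determine how small a proof can be found in time polynomial in the data. Each such query has a computable *rank* $k\in\{1,2,\dots,\infty\}$, and all values occur. If $k$ is finite, one can find a proof of size $O(\mathrm{opt}^k)$, where $\mathrm{opt}$ is the size of a smallest proof. Unless P = NP, no smaller exponent is achievable for that query, and for $k=\infty$ no polynomial in $\mathrm{opt}$ is achievable. The same exponent governs the domain size of proofs and the number of facts they use. It follows that, unless P = NP, proofs of size polynomial in the optimum can be found in polynomial time exactly for the queries that are rewritable into linear Datalog.

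## 1 Introduction

In ontology-mediated query answering, a description logic ontology is used to infer answers that are not stored in the data. Alrabbaa, Borgwardt, Koopmann and Kovtunova [4] proposed to explain such answers by proofs that follow the construction of the universal model. They measure a proof by its *size*, by its *domain size*, or by its *tree size*, which counts a subproof again each time it is used. In data complexity, they showed that all three measures are easy to optimize for queries that can be rewritten into unions of conjunctive queries, and that tree size remains tractable for $\mathcal{EL}$.

This leaves open what can be done for size and domain size when the ontology is recursive. These two measures reward the reuse of intermediate results. A user hardly needs the exact optimum, so we ask: *if a fixed query has a short explanation in a large ABox, how short an explanation can be found efficiently?*

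**Example 1.** Consider the query $\mathsf{Valid}(a)$ and the axioms
$$\exists\mathsf{endorsedBy}.\mathsf{Trusted}\sqsubseteq\mathsf{Trusted},\qquad \exists\mathsf{revises}.\mathsf{Valid}\sqcap\exists\mathsf{signedBy}.\mathsf{Trusted}\sqsubseteq\mathsf{Valid}.$$
Suppose that $a$ is obtained from a valid document by $n$ revisions. All are signed by one person, who is trusted because of a chain of $n$ endorsements. Then there is a proof of size $O(n)$. A search that ignores reuse charges about $n^2$ for this proof, and so may prefer another one whose size really is quadratic. Our results show that this quadratic loss is achievable, and that any smaller exponent is NP-hard to achieve.

We answer the question for every query given by an $\mathcal{ELH}$ ontology and a conjunctive query. The answer depends on one number, the *rank*, which measures how much the relevant data can grow when it is unfolded into trees. Table 1 summarizes the results. A single algorithm, which makes no attempt to find reuse between different branches of a proof, attains the optimal exponent for every query of finite rank.

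**Table 1.** Size, domain size, or number of facts used, for a fixed $\mathcal{ELH}$ ontology and conjunctive query (Theorem 2).

| Rank | Achievable in polynomial time | Not achievable unless P = NP |
|---|---|---|
| $1$ | $O(\mathrm{opt})$ | – |
| $2\le k<\infty$ | $O(\mathrm{opt}^k)$ | $O(\mathrm{opt}^{k-\varepsilon})$, for any $\varepsilon>0$ |
| $\infty$ | – | any polynomial in $\mathrm{opt}$ |

Exact minimization has been studied for description logic proofs [2, 3, 4], for sets of facts that explain a query answer [9], and for certain path queries [5]. For propositional proofs, including Horn resolution, it is NP-hard to approximate the minimum length within a factor $2^{\log^{1-o(1)}n}$ [1, 11]. See [10] for the monotone satisfiability problems behind that bound. These results do not say which individual queries are hard, and their gaps are too small to determine an exponent.

The closest work is that of Lutz and Sabellek [16]. They show that *evaluating* a conjunctive query under an $\mathcal{EL}$ ontology is in $\mathrm{AC}^0$, NL-complete or P-complete, and they characterize rewritability into linear Datalog. From them we take the idea of extracting a "true" and a "false" type from minimal tree-like ABoxes. Our *loops* refine their gadgets and split their NL case into an infinite hierarchy. The lower bounds also need a gap for the minimum label path problem [13] that is almost linear in the length of the path. We derive it from the codes of Parvaresh and Vardy [17], as analyzed by Guruswami, Umans and Vadhan [12].

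Full proofs are given in the appendix.

## 2 Preliminaries

**Logics.** An $\mathcal{ELH}$ TBox $\mathcal T$ in normal form consists of axioms $A\sqsubseteq B$, $A\sqcap A'\sqsubseteq B$, $\exists r.A\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $r\sqsubseteq s$. Here $A,A',B$ are concept names or $\top$, and $r,s$ are role names. An *ABox* $\mathcal A$ is a finite set of facts $A(a)$ and $r(a,b)$, and $|\mathcal A|$ is the number of its facts. In constructions we also allow isolated individuals, which do not affect entailment.

**Query Answering.** An *ontology-mediated query (OMQ)* is a triple $Q=(\mathcal T,\Sigma,q)$. Here $\mathcal T$ is a TBox as above, $\Sigma$ is the finite set of concept and role names allowed in the data, and $q$ is a Boolean conjunctive query (CQ). The answer to be explained appears in $q$ in the form of constants. Letting $\Sigma$ contain all names of $\mathcal T$ and $q$ gives the setting of [4].

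We write $\mathcal A\models Q$ for $\mathcal T\cup\mathcal A\models q$, and exclude the trivial case $\emptyset\models Q$. A *support* of $\mathcal A$ is a subset $\mathcal J\subseteq\mathcal A$ with $\mathcal J\models Q$. The individuals of an input ABox are those in its facts and the constants of $q$. Homomorphisms between ABoxes fix these constants, and hence preserve $Q$.

Throughout, $Q$ is fixed, and constants and polynomials may depend on it. Let $w$ be the number of terms in $q$, and let $N$ be the set of concept names in $\mathcal T$, $\Sigma$ and $q$. The ABox $\widehat{\mathcal A}$ extends $\mathcal A$ by all entailed facts $B(a)$ with $B\in N$ and $a$ an individual of $\mathcal A$. We use two standard consequences of the construction of universal models (see [6, 16]).

* **(F1)** The concept names entailed for the individuals of $\mathcal A$ form the least assignment $\tau$ that contains the asserted names and is closed under two rules, where sets are read as conjunctions. If $\mathcal T\models\tau(a)\sqsubseteq B$, then $B\in\tau(a)$. If $r(a,b)\in\mathcal A$ and $\mathcal T\models\exists r.\tau(b)\sqsubseteq B$, then $B\in\tau(a)$.
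* **(F2)** If $\mathcal A\models Q$, then $\mathcal T\cup\widehat{\mathcal A}|_K\models q$ for a set $K$ of at most $w$ individuals that includes the constants of $q$.

For (F2), take a match of $q$ in the universal model. Let $K$ contain the individuals it uses and the roots of the anonymous trees it enters.

**Proofs.** We use the deriver $\mathfrak D_{\mathsf{sk}}$ of [4], which is sound and complete for CQ entailment. A *proof* is a finite acyclic hypergraph whose leaves are facts of $\mathcal A$ or Skolemized axioms of $\mathcal T$. It derives ground atoms by modus ponens, and finally obtains $q$ by conjunction and existential generalization. Atoms $\top(t)$ need no proof.

We consider three *measures*: the *size* is the number of vertices, the *domain size* is the number of ground terms, and the *support size* is the number of ABox facts used. For a given measure, $\mathrm{opt}(\mathcal A)$ is its minimum over all proofs of $q$ from $\mathcal A$.

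**Lemma 1.** *From an ABox $\mathcal A\models Q$ with $d$ individuals, one can compute in polynomial time a proof of size and domain size $O(d)$. Consequently, for each of the three measures, $\mathrm{opt}(\mathcal A)$ is within constant factors of the size of a smallest support.*

It therefore suffices to study supports.

## 3 The Rank of a Query

A *tree* is an ABox without constants of $q$ whose role facts form a directed tree, with one fact per edge and all edges pointing away from the root. A *tree-like* ABox consists of a *core* and one tree attached to each core individual. The core has at most $w$ individuals, includes the constants of $q$, and contains only role facts. These are essentially the pseudo tree-shaped ABoxes of [8, 16]. Unless stated otherwise, trees and tree-like ABoxes use only names from $\Sigma$.

**Definition 1.** A *witness* for $\mathcal A$ is a tree-like ABox $\mathcal B\models Q$ with a homomorphism to $\mathcal A$. The *unfolded size* $\mathrm{un}(\mathcal A)$ is the least number of facts in a witness. The *rank* of $Q$ is the least integer $k\ge1$ such that $\mathrm{un}(\mathcal A)=O(|\mathcal A|^k)$ over all $\mathcal A\models Q$. It is $\infty$ if there is no such integer.

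Every $\mathcal A\models Q$ has a witness. Take the role facts on the set $K$ from (F2) as the core, and unfold the fixpoint computation of (F1) into a tree below each member of $K$.

**Example 2.** Let $\mathcal T_k$ be the normal form of the axioms $\exists r.A_1\sqsubseteq A_1$ and
$$\exists r.A_j\sqcap\exists s.A_{j-1}\sqsubseteq A_j\qquad(2\le j\le k),$$
and let $\Sigma=\{r,s,A_1,\dots,A_k\}$. The query $A_k(a)$ has rank $k$. Indeed, $A_j$ is always witnessed by a simple $r$-path with a witness for $A_{j-1}$ at each step, which gives the bound $O(|\mathcal A|^k)$.

Conversely, take $k$ disjoint $r$-paths of length $n$, where the $j$-th ends in $A_j$ and the $k$-th starts at $a$. Link every individual of the $j$-th path by $s$ to the start of the $(j-1)$-th. The unfolded size is at least $n^k$.

Under $\exists r.A\sqcap\exists s.A\sqsubseteq A$, the query $A(a)$ has rank $\infty$, as shown by the chains of parallel $r$- and $s$-edges from [4].

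The following is our main result.

**Theorem 2.** *Let $Q$ be an OMQ given by an $\mathcal{ELH}$ TBox and a CQ. Measure proofs by size, domain size or support size.*

1. *The rank of $Q$ is computable from $Q$.*
2. *If $Q$ has finite rank $k$, then from $\mathcal A\models Q$ one can compute in polynomial time a proof of measure $O(\mathrm{opt}(\mathcal A)^k)$.*
3. *Let $k\ge2$ be an integer not exceeding the rank of $Q$, and let $0<\varepsilon<1$. Given $\mathcal A\models Q$ and a number $n$, it is NP-hard to distinguish $\mathrm{opt}(\mathcal A)\le n$ from $\mathrm{opt}(\mathcal A)>n^{k-\varepsilon}$.*

For size, the theorem remains true if $\mathfrak D_{\mathsf{sk}}$ is extended by further sound inferences, such as the TBox inferences suggested in [4]. The new optimum lies between the size of a smallest support and the old optimum, so Lemma 1 applies.

To prove the theorem, we need finitely many types that describe what a tree contributes to $Q$. Let $\varphi$ range over the trees with at most $w$ individuals that use concept names from $N$ and role names from $\Sigma$, up to isomorphism. We read each $\varphi$ as an $\mathcal{EL}$ concept. Let $\mathcal T^+$ be the normal form of $\mathcal T$ extended by
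$$\varphi\sqsubseteq X_\varphi,\qquad X_\varphi\sqsubseteq Y_\varphi,\qquad\exists r.Y_\varphi\sqsubseteq Y_\varphi\quad(r\in\Sigma),$$
with fresh names $X_\varphi$ and $Y_\varphi$. The *type* of an individual is the set of concept names entailed for it under $\mathcal T^+$. Types obey (F1) with $\mathcal T^+$ in place of $\mathcal T$.

A *rooted* ABox $G$ has no constants of $q$ and has a distinguished root without incoming facts. We write $\mathrm{tp}(G)$ for the type of the root. If $C$ is an ABox with a distinguished individual, its *hole*, then $C[G]$ is the disjoint union of $C$ and $G$ with the root identified with the hole.

A *piece* of $\mathcal A$ is a restriction of $\widehat{\mathcal A}$ to at most $w$ individuals that is connected as an undirected graph. We read a piece as a Boolean CQ in which all individuals except the constants of $q$ are quantified. Write $\mathcal A\preceq\mathcal A'$ if $\mathcal T\cup\mathcal A'$ entails every piece of $\mathcal A$. By (F2),
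$$\mathcal A\models Q\ \text{ and }\ \mathcal A\preceq\mathcal A'\quad\text{imply}\quad\mathcal A'\models Q.\tag{1}$$
Moreover, if $\mathcal B$ maps homomorphically to $\mathcal A$ and $\mathcal A\preceq\mathcal A'$, then $\mathcal B\preceq\mathcal A'$.

**Lemma 3.** *Let $G$ be a rooted ABox and $F$ a tree with $\mathrm{tp}(G)\subseteq\mathrm{tp}(F)$. Suppose that*

* *(i) every piece of $G$ that contains the root is a tree, and*
* *(ii) every other piece of $G$ maps homomorphically to some $\varphi$ with $Y_\varphi\in\mathrm{tp}(F)$.*

*Then $C[G]\preceq C[F]$ for every $C$. Conditions (i) and (ii) hold whenever $G$ is a tree.*

For a tree $E$, whether $C[E]\models Q$ thus depends only on $C$ and $t=\mathrm{tp}(E)$. We write $C[t]\models Q$ in that case.

## 4 Finding Small Proofs

### 4.1 The Upper Bound

The image of a witness is a support. Witnesses can be exponentially large, but a smallest one can be found in compressed form. We use Knuth's generalization of Dijkstra's algorithm [14], the approach that also minimizes tree size in [2, 3].

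**Lemma 4.** *From $\mathcal A\models Q$ one can compute in polynomial time a support with at most $\mathrm{un}(\mathcal A)$ facts.*

If $\mathcal J$ is a smallest support and $Q$ has finite rank $k$, then $\mathrm{un}(\mathcal A)\le\mathrm{un}(\mathcal J)=O(|\mathcal J|^k)$. Together with Lemma 1, this proves Theorem 2(2).

The algorithm works with types rather than single atoms. Minimizing the tree size of a proof can be exponentially worse.

**Example 3.** Take $\Sigma=\{A,r,s\}$ and the axioms $\exists r.A\sqsubseteq B$, $\exists r.A\sqsubseteq B'$, $B\sqcap B'\sqsubseteq A$ and $\exists s.A\sqsubseteq A$. The query $A(a)$ expresses reachability and has rank 1. Let an $r$-path of length $n$ and an $s$-path of length $2^n$ lead from $a$ to instances of $A$. The two derivations of $A(a)$ have tree sizes $9\cdot2^n-8$ and $3\cdot2^n+1$. Tree size therefore selects the $s$-path, although the $r$-path gives a proof of size $O(n)$.

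### 4.2 Characterizing the Rank

We next show that a high rank is always caused by a nested pattern like the one in Example 2. A *unit* is a tree with one or two distinguished leaves, its *holes*. The holes differ from the root and carry no concept facts. We write $U(t)$ or $U(t,t')$ for the type of the root when trees of the given types are plugged into the holes. By (F1), this is well defined and monotone.

**Definition 2.** Let $f\subseteq t$ be types of trees.

* The pair $(t,f)$ is a *1-loop* if $U(t)=t$ and $U(f)=f$ for some unit $U$ with one hole.
* It is a *$(j+1)$-loop* if there are a $j$-loop $(t',f')$ and a unit $U$ with two holes such that
$$U(t,t')=t,\qquad U(f,t')=U(t,f')=f.$$

A loop is *relevant* if $C[t]\models Q$ and $C[f]\not\models Q$ for some tree-like ABox $C$ with a hole.

Thus a unit with two holes acts as a conjunction that can be iterated in its first argument.

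Every tree can be built by four *operations*: create a single individual, create a single concept fact, put a new root above a tree using one role fact, and merge the roots of two trees. A Ramsey argument gives the following.

**Lemma 5.** *Let $k\ge2$. If there is no relevant $k$-loop, then $\mathrm{un}(\mathcal A)=O(|\mathcal A|^{k-1})$. Moreover, the trees of every smallest witness can then be built by the four operations while storing only a bounded number of trees at any time.*

Now suppose that $(t_k,f_k)$ is a relevant $k$-loop with $k\ge2$. Definition 2 provides an ABox $C$, loops $(t_j,f_j)$ and units $U_j$ for $1\le j\le k$. Fix trees $E_j$ of type $t_j$ and a tree $F$ of type $f_k$.

For $j\ge2$, we may assume that the root and the two holes of $U_j$ have pairwise distance at least $w$. To see this, let $V$ be $U_j$ with $E_{j-1}$ in its second hole, so that $V(t_j)=t_j$ and $V(f_j)=f_j$. Adding a chain of $w$ copies of $V$ above the root of $U_j$, and another in its first hole, preserves the loop equations.

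A *network* is a directed acyclic multigraph with labeled edges, a source, and a different sink, in which every vertex lies on a source–sink path. Given a network and a number $m$, we define rooted ABoxes $G_1,\dots,G_k$.

* $G_1$ is a chain of $m$ copies of $U_1$, with $E_1$ in the last hole.
* For $j\ge2$, the ABox $G_j$ contains the vertices of the network and one copy of $G_{j-1}$ for each label that occurs. An edge from $x$ to $y$ with label $\ell$ is replaced by a copy of $U_j$. The root of this copy is $x$, its first hole is $y$, and its second hole is the root of the copy of $G_{j-1}$ for $\ell$. The tree $E_j$ is attached to the sink, and the source is the root of $G_j$.

**Lemma 6.** *The ABox $C[G_k]$ satisfies $Q$, and the following hold.*

1. *If some source–sink path has at most $m$ edges and at most $c$ labels, then $C[G_k]$ has a support with $O(mc^{k-1})$ facts.*
2. *Every piece of $G_k$ maps homomorphically to some $\varphi$ with $Y_\varphi\in f_k$.*
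3. *If every source–sink path has at least $g\ge1$ labels, then $C[S]\preceq C[F]$ for all $S\subseteq G_k$ with $|S|<mg^{k-1}$. Hence every support of $C[G_k]$ has at least $mg^{k-1}$ facts.*

The second item ensures that sharing subtrees creates no unintended matches of the CQ. The two lemmas together characterize the rank and give Theorem 2(1).

**Theorem 7.** *For $k\ge2$, the rank of $Q$ is at least $k$ iff there is a relevant $k$-loop. In that case, for every $m$ there is an ABox with $O(m)$ facts and unfolded size at least $m^k$. The rank is computable.*

### 4.3 The Lower Bound

In view of Lemma 6, we need networks in which it is hard to tell whether a path can reuse its labels almost always or almost never.

**Lemma 8.** *Fix $0<\eta<1/2$. Given a network and a number $m$ in unary, it is NP-hard to distinguish the following cases.*

* *Some source–sink path has at most $m$ edges and at most $m^\eta$ labels.*
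* *Every source–sink path has at least $m^{1-\eta}$ labels.*

In the reduction, a path has to spell out a solution of an NP-complete problem many times, and its labels are fingerprints of the prefixes of that solution. Repeating one correct solution needs few labels. If there is no correct solution, any given prefix helps in only a few of the repetitions.

Lemmas 6 and 8 separate supports of size $O(m^{1+(k-1)\eta})$ from supports of size $m^{k-(k-1)\eta}$. For small $\eta$, this yields Theorem 2(3). We also obtain two dichotomies.

**Corollary 9.** *Assume $\mathrm P\ne\mathrm{NP}$. For every OMQ $Q$ given by an $\mathcal{ELH}$ TBox and a CQ, and each of the three measures, the following hold.*

1. *If $Q$ has rank 1, optimal proofs can be approximated within a constant factor in polynomial time. Otherwise, there is $\delta>0$ such that they cannot be approximated within a factor $|\mathcal A|^\delta$ in polynomial time.*
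2. *Proofs of measure polynomial in $\mathrm{opt}(\mathcal A)$ can be computed in polynomial time iff $Q$ is rewritable into linear Datalog.*

## 5 Conclusion

For conjunctive queries under a fixed $\mathcal{ELH}$ ontology, the best exponent that polynomial-time proof search can guarantee is a computable integer or infinite, assuming $\mathrm P\ne\mathrm{NP}$. It equals the growth exponent of unfolding the data into trees, and adding sound inferences to the deriver does not change it for proof size.

We have not optimized the constants or the complexity of computing the rank. We also leave open the more expressive Horn logics of [4]. With inverse roles or value restrictions, information can flow into a shared subtree and out to another of its parents, so the types used in Lemma 6 no longer suffice.

## A Proof Details

### A.1 Preliminaries

**Proof of Lemma 1.** The fixpoint computation of (F1) adds at most $|N|d$ concept facts. Each follows under $\mathcal T$ from earlier facts about at most two individuals. By (F2), $q$ then follows from facts about at most $w$ individuals.

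Up to renaming individuals, there are only finitely many entailments of these two kinds. Fix a proof for each. Plug these proofs together, deriving each added fact once, and discard unused vertices. This takes polynomial time and gives a proof with $O(d)$ vertices and ground terms.

Let $\sigma\ge1$ be the size of a smallest support. Applying the construction to that support shows that all three optima are $O(\sigma)$. Conversely, the facts used in any proof form a support, so its size and support size are at least $\sigma$. A proof of domain size $d$ uses a support with at most $d+w$ individuals. The construction turns this support into a proof of size $O(d)$, so $\sigma=O(d)$. ∎

### A.2 The Rank of a Query

Every model of $\mathcal T$ extends to a model of $\mathcal T^+$. Interpret $X_\varphi$ as $\varphi$. Interpret $Y_\varphi$ as the whole domain if $\varphi$ has an instance, and as empty otherwise. Normalization is conservative as well. It follows that:

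* $\mathcal T$ and $\mathcal T^+$ entail the same facts over $N$.
* $X_\varphi$ is in the type of $a$ iff $\mathcal T\cup\mathcal A\models\varphi(a)$.
* If $Y_\varphi$ is in the type of some individual, then $\mathcal T\cup\mathcal A\models\exists x.\varphi(x)$.

**Proof of Lemma 3.** The root of $G$ has no incoming facts in $G$. By (F1), the other individuals of $G$ therefore have the same types in $C[G]$ as in $G$. The types of the individuals of $C$ depend only on $C$ and $\mathrm{tp}(G)$, and do so monotonically.

Let $P$ be a piece of $C[G]$. If $P$ has no individual of $C$, it is a piece of $G$ that avoids the root. By (ii), it is entailed by $\mathcal T\cup F$.

Otherwise, the facts of $P$ that mention only individuals of $C$ are entailed by $\mathcal T\cup C[F]$, since $\mathrm{tp}(G)\subseteq\mathrm{tp}(F)$. If $P$ has further individuals, then it contains the hole, because it is connected. These further individuals and the hole induce a piece of $G$ that includes all remaining facts of $P$. By (i), this piece is a tree $\varphi$, and its root is the root of $G$. Hence $X_\varphi\in\mathrm{tp}(G)\subseteq\mathrm{tp}(F)$, so $\mathcal T\cup C[F]$ entails $\varphi$ at the hole. It therefore entails $P$.

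Finally, if $G$ is a tree, each of its pieces is some $\varphi$. The name $Y_\varphi$ propagates from the top of that piece to the root, so $Y_\varphi\in\mathrm{tp}(G)\subseteq\mathrm{tp}(F)$. ∎

### A.3 The Upper Bound

**Proof of Lemma 4.** For an individual $a$ and a type $t$, let $\gamma(a,t)$ be the least size of a tree of type $t$ that maps to $\mathcal A$ with its root sent to $a$.

The type produced by each of the four operations of Section 4.2 is determined by the types of its arguments. Thus $\gamma(a,t)$ is the least cost of deriving the pair $(a,t)$ by the following steps, each with the corresponding resulting type:

* create an individual at $a$, at cost $0$;
* use a fact $A(a)\in\mathcal A$, at cost $1$;
* pass from $b$ to $a$ along a fact $r(a,b)\in\mathcal A$, adding $1$ to the cost;
* merge two pairs at $a$, adding their costs.

There are polynomially many pairs and steps. Knuth's algorithm [14] computes all least costs, together with optimal derivations stored as an acyclic graph. Each newly settled cost is at most one more than twice the largest earlier one, so the numbers have polynomially many bits.

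By Lemma 3, whether a tree-like ABox satisfies $Q$ depends only on its core and the types of its attached trees. The successful combinations form a fixed finite table. For each entry, try the polynomially many homomorphisms from its core to $\mathcal A$, and add the size of the core to the appropriate values of $\gamma$. The least total is $\mathrm{un}(\mathcal A)$.

Output the image of the best core and all facts used in the associated derivations. This set is the image of a smallest witness, and it is obtained without expanding the derivations into trees. ∎

### A.4 Characterizing the Rank

**Proof of Lemma 5.** By Ramsey's theorem, there is a constant $R$ such that every coloring of the pairs $i<l$ from $\{1,\dots,R\}$ by pairs of types has a monochromatic triple.

Call a tree *1-wide* if it has a downward path with $R$ individuals. Call it *$(j+1)$-wide* if some downward path contains $R$ individuals that each have a child off the path whose subtree is $j$-wide.

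For an individual $x$ of a tree, let $t(x)$ be the type of the subtree at $x$. For a proper descendant $v$ of $x$, let $f(x,v)$ be the type of that subtree after deleting the subtree at $v$ and the edge into $v$. Clearly $f(x,v)\subseteq t(x)$.

*Claim 1. Every $j$-wide tree contains $x$ and $v$ such that $(t(x),f(x,v))$ is a $j$-loop.*

For $j=1$, let $x_1,\dots,x_R$ be the path, from the top down. Color $i<l$ by $(t(x_i),f(x_i,x_l))$, and let $i<l<p$ be a triple of color $(t,f)$. Let $U$ be the subtree at $x_i$ with the subtree at $x_l$ replaced by a hole. Then $U(t)=t$, since $t(x_l)=t(x_i)=t$. Also $U(f)=f$, since $f(x_l,x_p)=f(x_i,x_p)=f$.

For the step from $j$ to $j+1$, let $x_1,\dots,x_R$ be the individuals from the definition, from the top down. By induction, the side tree of $x_i$ contains $y_i$ and $v_i$ such that $(t(y_i),f(y_i,v_i))$ is a $j$-loop. Color $i<l$ by $(t(x_i),f(x_i,v_{l-1}))$, and let $i<l<p$ be a triple of color $(t,f)$.

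Let $(t',f')$ be the $j$-loop at $y_{l-1}$. Let $U$ be the subtree at $x_i$, with its first hole in place of the subtree at $x_l$ and its second hole in place of the subtree at $y_{l-1}$. These two subtrees are disjoint. Since $t(x_l)=t$ and $f(x_l,v_{p-1})=f$, we get
$$U(t,t')=t(x_i)=t,\qquad U(t,f')=f(x_i,v_{l-1})=f,\qquad U(f,t')=f(x_i,v_{p-1})=f.$$
This proves Claim 1.

Let $\Delta\ge2$ bound the number of concept names that occur in types.

*Claim 2. Suppose that a tree has out-degree at most $\Delta$, has at most $H$ individuals on each downward path, and is not $j$-wide. Then it has $O(H^{j-1})$ individuals. It can be built while storing a number of trees that is bounded in terms of $Q$ and $j$.*

For $j=1$, the tree has at most $\Delta^R$ individuals. Now consider a tree that is not $(j+1)$-wide. Let $W$ be the set of individuals whose subtrees are $j$-wide. If $W$ is empty, the induction hypothesis applies.

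Otherwise, $W$ is closed under ancestors. On any root-to-leaf path of $W$, fewer than $R$ individuals have two or more children in $W$, as the tree would otherwise be $(j+1)$-wide. So $W$ has at most $\Delta^R$ leaves and at most $\Delta^RH$ members. The rest of the tree consists of at most $\Delta|W|$ subtrees that are not $j$-wide. This gives $O(H^j)$ individuals.

To build the tree, process $W$ from the bottom up, storing at most one partial result per leaf of $W$. Build the subtrees outside $W$ one at a time, when they are needed. This proves Claim 2.

Let $\mathcal B$ be a smallest witness for $\mathcal A$. By Lemma 3, replacing a subtree by a tree of the same type preserves $Q$. The attached trees of $\mathcal B$ therefore have the following properties.

* *Their out-degree is at most $\Delta$.* By (F1), a type is the closure of the asserted names and the names contributed by the children. One child per contributed name suffices.
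* *Their paths have length $O(|\mathcal A|)$.* Otherwise, two individuals on a path have the same image in $\mathcal A$ and subtrees of the same type. Replacing the upper subtree by the lower one gives a smaller witness.
* *They are not $k$-wide.* Otherwise, take $x$ and $v$ from Claim 1, and let $C$ be $\mathcal B$ with the subtree at $x$ replaced by a hole. Then $C[t(x)]\models Q$, while $C[f(x,v)]\not\models Q$ by the minimality of $\mathcal B$. This is a relevant $k$-loop.

Both assertions of the lemma now follow from Claim 2. ∎

**Proof of Lemma 6.** By induction on $j$, and backwards from the sink, every network vertex of $G_j$ has type exactly $t_j$. This uses (F1) and $U_j(t_j,t_{j-1})=t_j$, starting from $\mathrm{tp}(G_1)=t_1$. Consequently, corresponding individuals in different copies of $U_j$ have the same type.

*Item 1.* Fix a source–sink path. We define trees $D_j$ of type $t_j$ that map to $G_j$, root to root. Let $D_1=G_1$. For $D_j$, form a chain with one copy of $U_j$ per edge of the path. Put $E_j$ at its end and a copy of $D_{j-1}$ in each second hole.

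Since $C[D_k]\models Q$, we have $C[G_k]\models Q$. Copies of $D_{j-1}$ that belong to the same label can be given the same image. Under the assumption of Item 1, the sizes $\sigma_j$ of the images thus satisfy $\sigma_1=O(m)$ and $\sigma_j\le O(m)+c\,\sigma_{j-1}$. So the image of $C[D_k]$ is a support with $O(mc^{k-1})$ facts.

*Item 2.* Call an individual of $G_k$ a *junction* if it is a network vertex, at any level, or the root of a copy of $G_1$. Only junctions can have several incoming facts. Distinct junctions have undirected distance at least $w$, so a piece $P$ contains at most one junction.

If $P$ contains a junction, all units that enter it are copies of the same $U_j$, and they enter through the same hole. Map the parts of $P$ in these copies to the corresponding positions in a single copy, and leave the rest of $P$ unchanged. Corresponding positions have equal types, so this is a homomorphism into $\widehat{G_k}$. If there is no junction, or no entering unit, use the identity.

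In each case, the image is connected, has no directed cycle, and has at most one incoming fact per individual. It is therefore a tree $\varphi$ with at most $w$ individuals. Its top individual is reachable from the root of $G_k$, so $Y_\varphi\in t_k$. The name $Y_\varphi$ also propagates from the first hole of $U_k$ to its root. Hence $Y_\varphi\in U_k(t_k,f_{k-1})=f_k$.

*Item 3.* When passing to a subset of the facts, we keep all individuals. We show by induction on $j$ that
$$S\subseteq G_j\ \text{ and }\ |S|<mg^{j-1}\quad\text{imply}\quad\mathrm{tp}(S)\subseteq f_j.\tag{2}$$

For $j=1$, one of the $m$ copies of $U_1$ has no fact in $S$. Its root has the type of an isolated individual, which is contained in $f_1$. Since $U_1(f_1)=f_1$, the roots of all copies above it also have types contained in $f_1$.

For $j\ge2$, call a label *paid* if $S$ contains at least $mg^{j-2}$ facts of its copy of $G_{j-1}$. Fewer than $g$ labels are paid. By induction, the root of the copy for an unpaid label has a type contained in $f_{j-1}$.

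Call a network vertex *blocked* if it has no path to the sink that uses only paid labels. The source is blocked, and the sink is not. We show in reverse topological order that blocked vertices have types contained in $f_j$.

Every edge leaving a blocked vertex has an unpaid label or a blocked target. Types in $S$ are contained in the corresponding types in $G_j$. What remains in $S$ of the unit for this edge therefore contributes only names from
$$U_j(t_j,f_{j-1})=f_j\qquad\text{or}\qquad U_j(f_j,t_{j-1})=f_j.$$
As $f_j$ is closed under $\mathcal T^+$, the type of the vertex is contained in $f_j$. This proves (2).

Now apply Lemma 3 to $S\subseteq G_k$ and $F$. A piece that contains the root contains no other junction, so it is a tree, which gives (i). Every piece of $S$ is contained in a piece of $G_k$, so Item 2 gives (ii). Hence $C[S]\preceq C[F]$. Since $C[F]\not\models Q$, (1) yields $C[S]\not\models Q$. Thus every support has at least $mg^{k-1}$ facts in $G_k$. ∎

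**Proof of Theorem 7.** If there is no relevant $k$-loop, the rank is at most $k-1$ by Lemma 5.

Suppose that there is one. Build $G_k$ from a path of $m$ edges that all have the same label, and build $G'_k$ from a path of $m$ edges with distinct labels. Then $\mathcal A=C[G_k]$ has $O(m)$ facts, and $G'_k$ is the tree obtained by unraveling $G_k$ from its root.

Assume that $\mathcal B$ is a witness for $\mathcal A$ with $|\mathcal B|<m^k$, and fix its homomorphism to $\mathcal A$. We distinguish two kinds of connected components of $\mathcal B$.

First, consider a component in which some core individual is mapped into $C$. Its core is connected, so it is mapped into $C$ and the part of $G_k$ at distance less than $w$ from the root. There, $C[G_k]$ and $C[G'_k]$ coincide. The maps on the attached trees lift to the unraveling, edge by edge from the top down. All components of this kind therefore map into $C[S]$ for one set $S\subseteq G'_k$ with $|S|<m^k$. By Lemma 6(3) with $g=m$, their pieces are entailed by $\mathcal T\cup C[F]$.

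Every other component has its core, and hence also its trees, mapped into $G_k$ away from the root. By Lemma 6(2), its pieces are entailed by $\mathcal T\cup F$.

Thus $\mathcal B\preceq C[F]$, which contradicts (1). So $\mathrm{un}(\mathcal A)\ge m^k$, and the rank is at least $k$.

It remains to compute the rank. There are finitely many types of trees, and finitely many maps on types induced by trees with one or two holes. All of them can be computed by closing under the four operations. We can therefore compute the set of 1-loops, and obtain the $(j+1)$-loops from the $j$-loops by an operator that does not depend on $j$. Relevance can be decided from the maps for one hole and the finite table in the proof of Lemma 4.

The sequence of sets of $j$-loops is eventually periodic, and we can compute it until it repeats. The rank is $\infty$ if a relevant loop occurs in the periodic part. Otherwise, it is the largest $j\ge2$ with a relevant $j$-loop, or 1 if there is none. ∎

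### A.5 The Lower Bound

**Proof of Lemma 8.** We reduce from the following NP-complete problem [7]: given vectors $a_1,\dots,a_n,b$ over $\mathbb F_2$ and a number $p$, is $b$ a sum of at most $p$ of the $a_i$?

Fix an integer $d\ge4$ with $(3d+4)/(d^2+2)\le\eta$, and put $s=d^2$. By adding zero vectors and zero coordinates, we may assume that the vectors have length $n$, and that $n\ge s$ is twice a power of 3. Then $\pi=Z^n+Z^{n/2}+1$ is irreducible over $\mathbb F_2$ [15]. We identify vectors with polynomials in $\mathbb F_2[Z]$ of degree less than $n$.

Let $h$ be the power of 2 with $n\le h<2n$, and let $\mathbb F$ be the field with $h^d$ elements. Put $m=h^{d^2+2}$.

*Fingerprints.* For a binary word $u=u_1\dots u_i$ with $i\le n$, define
$$\bar u=\sum_{l\le i}u_lZ^{l-1},\qquad\rho_u=b+\sum_{l\le i}u_la_l,\qquad\bar u_e=\bar u^{\,h^e}\bmod\pi\quad(0\le e<s).$$
A solution is a word $v$ of length $n$ with at most $p$ ones and $\rho_v=0$. The *fingerprint* of $u$ at $z\in\mathbb F$ is
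$$\lambda_z(u)=(\bar u_0(z),\dots,\bar u_{s-1}(z))\in\mathbb F^s.$$
Since $h$ is a power of 2, the fingerprint is additive in $\bar u$. The next claim is the interpolation argument of [12, 17].

*Claim. Let $L\subseteq\mathbb F^s$ with $|L|<h^s$. At most $|L|$ polynomials $\bar u$ satisfy $\lambda_z(u)\in L$ for more than $h^3$ points $z$.*

For $0\le i\le|L|$ with base-$h$ digits $i_0,\dots,i_{s-1}$, let $M_i=\prod_ey_e^{i_e}$. There are more of these monomials than points in $L$. So some combination $\sum_ic_iM_i$, with coefficients in $\mathbb F$ that are not all zero, vanishes on $L$.

For $\bar u$ as in the claim, the polynomial $\sum_ic_iM_i(\bar u_0,\dots,\bar u_{s-1})\in\mathbb F[Z]$ has degree at most $shn\le h^3$ and more than $h^3$ roots. It is therefore zero. Evaluate it at a root $\alpha$ of $\pi$ in the algebraic closure of $\mathbb F$. Since $\bar u_e(\alpha)=\bar u(\alpha)^{h^e}$, we obtain
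$$\sum_ic_i\,\bar u(\alpha)^i=0.$$
This leaves at most $|L|$ values for $\bar u(\alpha)$. The map $\bar u\mapsto\bar u(\alpha)$ is injective, because $\alpha$ has degree $n$ over $\mathbb F_2$. The claim follows.

*The network.* A *test* is a tuple $\vec z=(z_1,\dots,z_d)\in\mathbb F^d$. There are $h^{d^2}$ tests. The *state* of a word $u$ for this test consists of its length, its number of ones, and the values $\lambda_{z_i}(u)$ and $\rho_u(z_i)$ for $1\le i\le d$.

There are at most $(n+1)^2|\mathbb F|^{d(s+1)}$ states, which is polynomial in $n$. By additivity, the state of $u\beta$ can be computed from the state of $u$ and the bit $\beta$.

For each test, form the layered graph of these states, starting from the state of the empty word. Represent the transition from $u$ to $u\beta$ by a path of $d$ edges with labels $\lambda_{z_1}(u\beta),\dots,\lambda_{z_d}(u\beta)$. Create an exit vertex, and identify with it all states of length $n$ that have at most $p$ ones and whose values $\rho_u(z_i)$ are all zero.

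Connect the graphs for all tests in series. Add a separate source–sink path with $m$ edges and fresh, distinct labels. Finally, delete all vertices that lie on no source–sink path. The construction takes polynomial time.

*If there is a solution $v$*, spell it out in every test. The resulting path has $dn\,h^{d^2}\le m$ edges. Its labels are fingerprints of nonempty prefixes of $v$, so there are at most $n|\mathbb F|\le h^{d+1}\le m^\eta$ of them.

*If there is no solution*, let $L$ be the set of labels on a source–sink path. We may assume that this is not the separate path and that $|L|<h^s$, since otherwise $|L|\ge m^{1-\eta}$ already.

Let $\mathrm{ag}(u)=\{z\in\mathbb F:\lambda_z(u)\in L\}$. Call $u$ *popular* if it is empty or $|\mathrm{ag}(u)|>h^3$. A word is determined by its length and its polynomial. By the claim, there are at most $n|L|+1$ popular words.

In each test $\vec z$, the path spells a word $v$ of length $n$ with at most $p$ ones. All entries of $\vec z$ are roots of $\rho_v$, and $\vec z\in\mathrm{ag}(u)^d$ for every nonempty prefix $u$ of $v$. There are two cases.

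* The word $v$ is popular. As $v$ is not a solution, $\rho_v\ne0$. So $\vec z$ is one of at most $n^d\le h^{3d}$ tuples of roots of $\rho_v$.
* The word $v$ is not popular. Its shortest unpopular prefix $u$ extends a popular word by one bit. Then $\vec z$ is one of at most $h^{3d}$ tuples in $\mathrm{ag}(u)^d$.

Each popular word thus accounts for at most $3h^{3d}$ tests, through itself and its two extensions. Every test is accounted for, so
$$h^{d^2}\le3(n|L|+1)\,h^{3d}\le|L|\,h^{3d+2}.$$
Hence $|L|\ge h^{d^2-3d-2}\ge m^{1-\eta}$. ∎

**Proof of Theorem 2.** Item 1 is part of Theorem 7, and Item 2 was shown in Section 4.1.

For Item 3, Theorem 7 provides a relevant $k$-loop. Choose $0<\eta<1/2$ so small that
$$(1+(k-1)\eta)(k-\varepsilon)<k-(k-1)\eta.$$
Given an instance of Lemma 8, construct $\mathcal A=C[G_k]$. Since $k$ is fixed, this takes polynomial time. By Lemmas 1 and 6, we have $\mathcal A\models Q$, and there are constants $c_0,c_1>0$ such that the two cases of Lemma 8 give
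$$\mathrm{opt}(\mathcal A)\le c_0\,m^{1+(k-1)\eta}\qquad\text{and}\qquad\mathrm{opt}(\mathcal A)\ge c_1\,m^{k-(k-1)\eta},$$
respectively. Let $n$ be the first bound, rounded up. The second bound exceeds $n^{k-\varepsilon}$ once $m$ exceeds a constant, which we ensure by padding in the proof of Lemma 8. ∎

In particular, a polynomial-time algorithm that returns proofs of measure $O(\mathrm{opt}^{k-\varepsilon})$ would decide all sufficiently large instances of this reduction for $\varepsilon/2$. This would imply P = NP, which justifies the last column of Table 1.

**Proof of Corollary 9.** *Item 1.* For rank 1, use Theorem 2(2). Otherwise, use the reduction above with $k=2$ and $\eta=1/4$. The two cases differ by a factor $\Omega(m^{1/2})$, while $|\mathcal A|$ is polynomial in $m$.

*Item 2.* Suppose that $Q$ has a linear Datalog rewriting whose derived predicates have arity at most $e$. A derivation of the goal is a sequence of derived facts, and each step uses boundedly many ABox facts. A smallest support $\mathcal J$ admits a derivation without repetitions, which has length $O(|\mathcal J|^e)$. Breadth-first search finds a shortest derivation over $\mathcal A$ in polynomial time. The facts it uses form a support of size $O(|\mathcal J|^e)$, and Lemma 1 turns this support into a proof.

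Conversely, suppose that proofs of measure polynomial in the optimum can be computed in polynomial time. By Theorem 2(3), the rank $k$ is finite. By Theorem 7, there is no relevant $(k+1)$-loop. By Lemma 5, there is then a constant $\kappa$ such that all attached trees of a smallest witness can be built while storing at most $\kappa$ trees in total.

For $l\le\kappa$ and types $t_1,\dots,t_l$, introduce a predicate $P_{t_1\dots t_l}(x_1,\dots,x_l)$. It expresses that, for each $i$, some tree of type $t_i$ maps to the ABox with its root sent to $x_i$. The predicate for $l=0$ holds initially.

Each of the four operations, applied at any positions, is a rule with one such predicate in its body. As in [16], bodies may use an atom $\top(x)$ that ranges over all individuals. For each entry of the table in the proof of Lemma 4, add a goal rule whose body consists of the core and the predicate for the types of its attached trees.

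This program is linear. Every derivation of its goal yields a witness, and every smallest witness yields a derivation of its goal. It is therefore a rewriting of $Q$. ∎
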